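# How many bits does it take to break the dependency in polynomial time?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hanna, Li, Fragouli and Diggavi proposed that sensors exchange a few bits to make their observations conditionally independent, and showed that choosing these bits optimally is NP-hard. We determine how many bits an efficient designer needs. The distribution is finite and given explicitly, the number of hypotheses is fixed, and messages are charged by average length. Suppose that one simultaneous exchange of $R$ bits in total can reduce the dependency to a small constant $\delta$. For any number of sensors, we give a randomized polynomial-time design that reduces it to $O(\delta)$ with $O(R^2/\delta)$ bits per sensor. We prove that the exponent 2 is optimal, already for two sensors, unless NP has randomized quasi-polynomial-time algorithms. Feedback removes the quadratic penalty: $O(\log R)$ exchanges need only $O(R)$ bits per sensor. The same quantizers approach the error probability of the best $R$-bit parallel detector, with an overhead governed by the conditional mutual information between the sensors.**

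## I. Introduction

Distributed detection is well understood when the observations are independent given the hypothesis, since each sensor can then quantize its own likelihood ratios [2]. With dependent observations, even the design of two one-bit quantizers is NP-hard [3].

Hanna et al. [1] proposed to connect the two cases. Each sensor first broadcasts a short message, chosen so that the observations become independent given the messages and the hypothesis. The classical theory then applies. However, finding the best messages is again NP-hard. For general distributions, [1] approximates the best function of one sensor with the others held fixed, which gives no guarantee for the whole system.

This leaves open whether the approach avoids the computational difficulty or only moves it. We therefore ask: if some $R$ bits break the dependency, how many bits does a polynomial-time designer need?

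**Contributions.** For finite distributions and average message lengths, we prove the following.

- We give quantizers with a global guarantee. Each sensor describes a few posterior samples of the hypothesis and the other observations. For constant accuracy and a fixed number of hypotheses, $O(R^2)$ bits per sensor match every $R$-bit exchange that nearly breaks the dependency (Theorem 1).
- With feedback, the same benchmark needs $O(R^{1+1/K})$ bits per sensor in any fixed number $K$ of exchanges, and $O(R)$ bits in $O(\log R)$ exchanges (Theorem 2).
- In one exchange, $R^{2-\varepsilon}$ bits cannot be achieved efficiently unless NP has randomized quasi-polynomial-time algorithms. This holds even when $R$ bits break the dependency exactly (Theorem 3).
- For parallel detection with a fixed number of hypotheses, our quantizers come within any fixed additive error of the best $R$-bit system using $O(R(1+I_i))$ bits at sensor $i$. Here $I_i$ is its conditional mutual information with the other sensors. Under the same complexity assumption, this product cannot be raised to a power below one (Theorems 1 and 3).

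**Related Work.** The closest work is [1]. The framework of [4] also reduces to conditional independence, but takes a suitable hidden variable as given.

Sending samples of the other party's input is an idea from one-way communication complexity [5], [6]. In particular, Jain and Zhang [6] bound its cost by mutual information. Our analysis adds a chain-rule argument of the kind used in correlation rounding [7], [8]. We encode the samples by a variant of rejection sampling [9]. Our dependency measure is due to Han [10], and its decrease under conditioning was exploited by Austin [11].

The hardness proof starts from the linear systems of Khot and Ponnuswami [14]. It uses Håstad's Fourier method [12] in the Hadamard form of [14], [15], and it shares information along rows and columns as in the graph test of [13]. We describe it in the language of leakage-resilient secret sharing [18]. The recursion in Section V is what yields the exponent 2.

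## II. System Model and Objective

**System model.** Sensor $i\in\{1,\dots,N\}$ observes $X_i$, and the hypothesis $C$ takes $M$ values. We write $X=(X_1,\dots,X_N)$, and $X_{-i}$ for all observations except $X_i$. The law of $(X,C)$ is given as a list of $n$ mass points with rational probabilities. Logarithms are to base 2.

An *exchange* is a tuple of functions $g=(g_1(X_1),\dots,g_N(X_N))$. Its rate is
$$R(g)=\sum_i H(g_i(X_i)).$$
This is at most the total average length of any prefix-free implementation. We write $P_e(g)$ for the error probability of the MAP decision based on $g$.

**Measuring the dependency.** For side information $W$, define
$$D(W)=H(X\mid C,W)-\sum_i H(X_i\mid X_{-i},C,W).$$
This is the conditional dual total correlation. It is nonnegative by the chain rule. For two sensors it equals $I(X_1;X_2\mid C,W)$.

**Lemma 1.** *If $A$ is generated from $(X_i,W)$ and fresh randomness, then*
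$$D(W)-D(W,A)=I(A;X_{-i}\mid C,W)\ge0.$$
*In particular, $I(X_i;X_{-i}\mid C,W)\le D(W)$.*

*Proof.* Conditioning on $A$ reduces the first entropy by $I(A;X\mid C,W)$. It reduces the $i$th summand by $I(A;X_i\mid X_{-i},C,W)$ and leaves the others unchanged. Subtracting gives the identity. For the last claim, take $A=X_i$. □

Thus $D(g)=0$ exactly when $g$ breaks the dependency in the sense of [1]. Away from zero, $D$ differs from the worst-case objective used there, and our guarantees concern $D$.

Small $D$ is enough to reuse the classical theory. By Lemma 1 and the chain rule, the divergence between the true law and its conditionally independent version given $(g,C)$ is at most $(N-1)D(g)$. By Pinsker's inequality, the error probabilities of any detector under these two laws differ by at most $\sqrt{(N-1)D(g)/2}$.

**Objective.** Let $h$ be an unknown benchmark exchange. We want to compute an exchange that does almost as well as $h$ and uses as few bits as possible.

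## III. Posterior-Sample Quantizers

Put $Z_i=(X_{-i},C)$. Given $X_i$, let $W_i=(Z_i^1,\dots,Z_i^t)$ be $t$ fresh independent samples from the conditional law of $Z_i$. The quantizer of sensor $i$ will convey $W_i$.

Let $\rho(x,w)=P_{W_i|X_i}(w|x)/P_{W_i}(w)$. Let $\kappa(x,w)$ be the least integer $\kappa\ge0$ with $\rho(x,w)\le2^\kappa$.

---

**Algorithm 1** Designing $g_i$, independently for each sensor

- Draw codewords $w_1,w_2,\dots$ independently from $P_{W_i}$, as needed.
- For each $x$ with $P_{X_i}(x)\ge n^{-2}$:
  - Draw $w\sim P_{W_i|X_i}(\cdot|x)$ and set $\kappa=\kappa(x,w)$.
  - Scan the codebook, accepting $w_j$ with probability $2^{-\kappa}\rho(x,w_j)\mathbf 1\{\kappa(x,w_j)=\kappa\}$.
  - Let $g_i(x)$ be the first accepted index.
- For each remaining $x$, let $g_i(x)$ identify $x$.

---

The output is a deterministic table. Expectations below include the randomness used to design it.

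**Theorem 1.** *For every integer $t\ge1$, Algorithm 1 runs in expected time polynomial in $t$ and the input size. For every exchange $h$, its output satisfies*
$$\mathbb E\,D(g)\le D(h)+R(h)/t,\tag{1}$$
$$\mathbb E\,P_e(g)\le P_e(h)+\sqrt{R(h)/(2t)}.\tag{2}$$
*The expected prefix-free message length of sensor $i$ is at most*
$$4tI_i+4(M-1)\log(t+1)+13,\tag{3}$$
*where $I_i=I(X_i;X_{-i}\mid C)\le R(h)+D(h)$.*

*Proof.* **Encoding.** Given $x$ and $\kappa$, each codeword is accepted with probability $2^{-\kappa}P(\kappa|x)$, and the accepted word has law $P(w|x,\kappa)$. Averaging over $\kappa$, it has law $P(w|x)$.

Let $S_i$ be the design randomness, enlarged by one sample from $P(w|x)$ for each rare $x$. We may then regard $W_i$ as a function of $(g_i(X_i),S_i)$. The seeds $S_i$ are independent of each other and of $(X,C)$.

The accepted index $j$ has conditional mean $2^\kappa/P(\kappa|x)$. Since $\rho\le1/P(x)$, we get $\mathbb E[j|x]\le4/P(x)\le4n^2$. This proves the time bound.

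The negative part of $\log\rho$ has mean at most one, so $\mathbb E\kappa\le I(X_i;W_i)+2$. Also $H(\kappa)\le\mathbb E\kappa+1$. Jensen's inequality gives
$$\mathbb E\log j\le\mathbb E\kappa+H(\kappa)\le2I(X_i;W_i)+5.$$
We encode $j$ with at most $2\log j+1$ bits and use one flag bit for rare values. Identifying these values adds at most one bit on average. The expected length is therefore at most $4I(X_i;W_i)+13$.

The $t$ sampled hypotheses carry at most $(M-1)\log(t+1)$ bits about $X_i$, because their type is a sufficient statistic. Given them, the sampled observations carry at most
$$t\,[H(X_{-i}\mid C)-H(X_{-i}\mid X_i,C)]=tI_i$$
bits. This proves (3). Lemma 1 gives $I_i\le D(\varnothing)\le D(h)+R(h)$.

**Comparison with $h$.** Given $X_i$, the variables $Z_i,Z_i^1,\dots,Z_i^t$ are i.i.d. Hence
$$I(h_i;W_i)=\sum_{s=0}^{t-1}I(h_i;Z_i\mid Z_i^1,\dots,Z_i^s).$$
So some prefix $W_i'$ of $W_i$ satisfies $I(h_i;Z_i\mid W_i')\le I(h_i;W_i)/t$. These prefixes are used only in the analysis.

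The variables $W'_{-i}$ and $h_{<i}$ are generated from $X_{-i}$ and independent randomness. Consequently,
$$I(h_i;Z_i\mid W',h_{<i})\le I(h_i;Z_i\mid W_i')\le I(h_i;W_i)/t.\tag{4}$$
Lemma 1 gives $\mathbb E D(g)=D(g,S)\le D(W')$ and $D(W',h)\le D(h)$. It also gives
$$D(W')-D(W',h)=\sum_i I(h_i;X_{-i}\mid C,W',h_{<i}).$$
Combining these with (4), we obtain
$$\mathbb E D(g)\le D(h)+\frac1t\sum_i I(h_i;g_i\mid S_i),\tag{5}$$
which implies (1).

Equation (4) also yields $I(C;h\mid W')\le R(h)/t$. The fusion center can sample $\hat h$ from the law of $h$ given $W'$ and apply the decision rule of $h$. By Pinsker's inequality, the laws of $(C,\hat h)$ and $(C,h)$ are within total variation distance $\sqrt{R(h)/(2t)}$. This proves (2). □

**Observation.** Suppose $R(h)\le R$ and $D(h)\le\delta$, where $R\ge1$ and $0<\delta\le1/2$. Taking $t=\lceil R/\delta\rceil$ gives expected dependency at most $2\delta$, with
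$$O\big(R^2/\delta+M\log(R/\delta)\big)$$
bits per sensor. With probability at least $1/3$, one run meets both the dependency bound and the total length bound within a factor of three. Both quantities can be evaluated, so the run can be checked and repeated.

## IV. Breaking the Dependency with Feedback

Now allow $K$ successive exchanges, each depending on the earlier messages. Fix an integer $b\ge2$. In exchange $j$, apply Algorithm 1 with $t=b^j$ to the distribution conditioned on the current transcript $\Pi_{j-1}$. Samples become cheaper as the dependency falls.

**Theorem 2.** *This protocol can be designed in expected time polynomial in $b^K$ and the input size. For every single exchange $h$,*
$$\mathbb E D(\Pi_K)\le D(h)+R(h)/b^K.$$
*The expected total number of bits sent by each sensor is at most*
$$8bR(h)+8b^KD(h)+O(MK^2\log b).$$

*Proof.* At each stage at most $n$ transcripts have positive probability, which gives the time bound. Define $\Delta_0=R(h)$ and
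$$\Delta_j=\mathbb E\sum_i\big[H(h_i\mid\Pi_{j-1})-H(h_i\mid\Pi_j)\big].$$
These numbers are nonnegative, and $\sum_{j\ge1}\Delta_j\le R(h)$.

Apply (5) conditionally on $\Pi_{j-1}$. Since $D(h,\Pi_{j-1})\le D(h)$ by Lemma 1,
$$\mathbb E D(\Pi_j)\le D(h)+\Delta_j/b^j.$$
This also holds for $j=0$, and the case $j=K$ is the first claim.

By (3) and Lemma 1, exchange $j$ costs each sensor at most
$$4b^j\,\mathbb E D(\Pi_{j-1})+O(Mj\log b)\le4b^jD(h)+4b\Delta_{j-1}+O(Mj\log b).$$
Summing over $j$ completes the proof. □

**Observation.** Take $R$ and $\delta$ as in Section III. For fixed $K$ and $M$, the choice $b=\lceil(R/\delta)^{1/K}\rceil$ reaches expected dependency $2\delta$ with $O(R(R/\delta)^{1/K})$ bits per sensor. The choice $b=2$, $K=\lceil\log(R/\delta)\rceil$ needs $O(R+M\log^2(R/\delta))$ bits per sensor.

## V. Hardness of Improving the Exponent

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. There is a deterministic quasi-polynomial-time reduction from 3SAT to each of the following promise problems. The input is a two-sensor distribution and a number $R$.*

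*(a) Distinguish the case where some exchange $h$ has $R(h)\le R$ and $D(h)=0$ from the case where every exchange $g$ with $R(g)\le R^{2-\varepsilon}$ has $D(g)\ge1-\varepsilon$.*

*(b) Given $M=2$ and $I(X_1;X_2\mid C)\le R$, distinguish the case where some $h$ has $R(h)\le R$ and $P_e(h)=0$ from the case where every $g$ with $R(g)\le R^{2-\varepsilon}$ has $P_e(g)\ge\frac12-\varepsilon$.*

A proposed exchange can be evaluated in polynomial time, and $R$ tends to infinity in the reduction. A design using $O(R^{2-\varepsilon})$ bits would therefore put NP in randomized quasi-polynomial time. In contrast, Theorem 2 brings the dependency of the Yes instances in (a) below any fixed constant with $O(R^{3/2})$ bits in two exchanges.

In the reduction, sensor 1 holds almost $R^2$ short payloads, and sensor 2 holds an encrypted description of one of them. A satisfying assignment yields a single short key that opens every description. Without such an assignment, sensor 1 must spend about one bit per payload.

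### A. The starting problem

We use the following result of [14], together with parallel repetition [16], [17]. Both are stated in this setting in [15, Theorems 2.1 and 3.1].

There is a quasi-polynomial-time reduction from 3SAT to systems of $m$ linear equations over $\mathbb F_2$, with three variables per equation, such that:

- **Yes case.** Some assignment $z$ violates at most a $2^{-\Omega(\sqrt{\log m})}$ fraction of the equations.
- **No case.** Every assignment violates an $\Omega(\log^{-3}m)$ fraction.

In the associated game, one prover receives a uniform equation $U$ and the other receives a uniform variable $V$ of $U$. They win if they return a satisfying assignment to $U$ and a matching value for $V$. In the No case, for every $r$,
$$\Pr[\text{win all of }r\text{ parallel copies}]\le2^{-r/w},\tag{6}$$
where $w=(\log m)^{O(1)}$ is an integer. We take $w\ge\log m$.

Fix $d=\lceil10/\varepsilon\rceil$, and let $q$ be the least power of two with $q\ge w^{d+2}$. Set
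$$k=q^{2d},\qquad R=q^{d+5},\qquad p=1+\log k.$$
Asymptotic notation refers to $m\to\infty$ with $d$ fixed. Note that $R^{2-\varepsilon}=o(k)$.

### B. The construction

**Sharing a secret.** To share $s\in\mathbb F_2^e$, put $r=8we$. Fix $G\in\mathbb F_2^{e\times r}$ such that $\xi G$ has weight at least $r/4$ for every $\xi\ne0$. A random matrix fails with probability at most $2^e\exp(-r/8)<1$, so exhaustive search finds one.

Independently for $\nu=1,\dots,r$, draw a question pair $(U_\nu,V_\nu)$, uniform bits $x_\nu,\omega_\nu$, and a uniform $y_\nu\in\mathbb F_2^3$. Let $b_\nu$ be the right-hand side of $U_\nu$. Let the unit vector $\iota_\nu\in\mathbb F_2^3$ mark the position of $V_\nu$ in $U_\nu$. Define
$$u_\nu=y_\nu+x_\nu\iota_\nu+\omega_\nu(1,1,1),\qquad u'=s+G\,(b_\nu\omega_\nu)_{\nu\le r}.\tag{7}$$
The three shares are $x$, $y$ and $(u,u')$.

Suppose $z$ satisfies every $U_\nu$. For $\gamma\in\mathbb F_2^e$ and $\lambda=\gamma G$, substitution in (7) gives
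$$\langle\gamma,s\rangle=\langle\gamma,u'\rangle+\sum_\nu\lambda_\nu\langle z_{U_\nu},u_\nu\rangle+\underbrace{\sum_\nu\lambda_\nu\langle z_{U_\nu},y_\nu\rangle}_{\mathsf Y}+\underbrace{\sum_\nu\lambda_\nu z_{V_\nu}x_\nu}_{\mathsf X}.\tag{8}$$

**Cells.** A *query* is a point $a=(i_0,j_0,\dots,i_{d-1},j_{d-1})\in[q]^{2d}$. A *cell of level* $\ell\in\{0,\dots,d\}$ is obtained from a query by replacing one coordinate in each of the first $\ell$ pairs by a wildcard. We identify it with the set of $q^\ell$ queries matching it. There are $2^\ell q^{2d-\ell}\le k$ cells of level $\ell$.

A cell $c$ of level $\ell<d$ has two children. The child $c^{\rm row}$ replaces $j_\ell$ by a wildcard, and $c^{\rm col}$ replaces $i_\ell$. Each cell of positive level has $q$ parents.

**Secrets and tags.** Put $e_0=q^4$, $r_\ell=8we_\ell$ and $e_{\ell+1}=3qr_\ell$. Then $e_\ell\ge q^{\ell+4}$. Each cell $c$ of level $\ell$ has a secret $s_c\in\mathbb F_2^{e_\ell}$, padded with zeros where necessary, and a tag.

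- The secret of a level-0 cell $a$ is an independent uniform payload $\pi_a\in\mathbb F_2^p$. Its tag is empty.
- Each cell of level below $d$ shares its secret by (7) with fresh randomness. This produces $U_c,V_c,x_c,y_c,\omega_c,u_c,u'_c$.
- The secret of a row child concatenates the strings $y_c$ of its parents. Its tag lists their tags and their $U_c$.
- The secret of a column child concatenates the strings $x_c$ of its parents. Its tag lists their tags and their $V_c$.

We call all of this the *data*. It has $(\log m)^{O(1)}$ bits, so its distribution can be listed in quasi-polynomial time.

**Views.** For each cell $c$ of level below $d$, the *view* of query $a$ contains:

- the tag of $c$ and $U_c,V_c,u_c,u'_c$, if $a\in c$;
- the tag of $c$ and $U_c,y_c$, if $a\in c^{\rm row}\setminus c$;
- the tag of $c$ and $V_c,x_c$, if $a\in c^{\rm col}\setminus c$.

These cases are disjoint. A level-$\ell$ tag lists at most $\ell r_\ell$ equations or variables, and a view contains records for $O(q)$ cells. The length of a view is therefore
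$$O(qr_{d-1}\log m)=O(q^{d+4}w^{d+1})=o(R).$$

For a cell $c$ of level $\ell$, we have the following property.

(∗) The view of $a$ contains $U_c$ only if $i_\ell(a)=i_\ell(c)$, and contains $V_c$ only if $j_\ell(a)=j_\ell(c)$. It contains $(u_c,u'_c)$ only if both equalities hold.

This includes occurrences inside tags. Indeed, $U_c$ occurs only in the tags of $c^{\rm row}$ and its descendants, and all these cells retain the coordinate $i_\ell(c)$. The argument for $V_c$ is symmetric.

### C. The Yes case

**Lemma 2.** *For a fixed assignment $z$, there is a function of the data, of length $p(2q)^d$, with the following property. Whenever $z$ satisfies all sampled equations, this function, the query $a$ and its view determine $\pi_a$.*

*Proof.* We treat each of the $p$ payload coordinates separately. At level 0, let $\gamma_c$ select that coordinate.

Given $\gamma_c$, let $\mathsf Y_c$ and $\mathsf X_c$ be the last two terms of (8). For a row child $c'$, choose $\gamma_{c'}$ so that $\langle\gamma_{c'},s_{c'}\rangle$ is the sum of $\mathsf Y_c$ over its parents. For a column child, use the sum of $\mathsf X_c$. By induction, $\gamma_c$ is determined by $z$ and the tag of $c$.

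The function lists $\langle\gamma_c,s_c\rangle$ for the $(2q)^d$ cells of level $d$. We recover this value for every $c\ni a$ by downward induction on the level.

Suppose it is known for both children of $c$. The view determines the $\mathsf Y$ term of every other parent of $c^{\rm row}$, so subtraction gives $\mathsf Y_c$. The column child gives $\mathsf X_c$ in the same way. The view determines the remaining terms of (8). At level 0 we obtain the desired coordinate of $\pi_a$. □

### D. The No case

**Lemma 3.** *Assume the No case. For each query $a$, let $\mathcal L_a\subseteq\mathbb F_2^p$ be a list of at most $q$ values determined by its view. Let $J$ count the queries with $\pi_a\in\mathcal L_a$. Then $\log\mathbb E\,2^J=o(k)$, uniformly over the choice of lists.*

*Proof.* Let $f_a=1$ if $\pi_a\in\mathcal L_a$, and $f_a=1/2$ otherwise. Then $\prod_af_a=2^{J-k}$.

We *switch off* a cell by using zero in place of its secret in (7). Once all cells of level below $d$ are off, the views are independent of the payloads. In that experiment,
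$$\mathbb E\,2^J\le(1+q/2^p)^k\le\exp(q/2).\tag{9}$$
We switch cells off one at a time, from level $d-1$ down to level 0, and bound the resulting change.

Fix a level $\ell$ and write $e=e_\ell$. Consider the experiment in which higher levels are off, lower levels are on, and exactly the cells in a set $\mathcal S$ are on at level $\ell$. Put
$$\Phi(\mathcal S)=\mathbb E\prod_af_a.$$
Let $\mu$ be the probability measure with density $\prod_af_a/\Phi(\mathcal S)$. This density is at most $2^k$.

**Step 1: switching one cell.** Take a cell $c$ of level $\ell$, and condition on all randomness except $(x_c,y_c,\omega_c)$. Since the higher levels are off, these variables affect the views only through the three shares of $c$.

The number of queries that see a share is $L=(2q-1)q^\ell\le2e/q^3$. Each sees exactly one share. The product of their weights therefore factors as
$$\phi_c(x_c)\,\psi_c(y_c)\,\chi_c(u_c,u'_c),$$
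with all three functions bounded by one. Let $\Gamma(s)\in[2^{-L},1]$ be its conditional mean when $c$ shares the secret $s$.

Call a pair $(\alpha,\xi)\in(\mathbb F_2^3)^{r_\ell}\times\mathbb F_2^e$ *admissible* if
$$\alpha_{\nu1}+\alpha_{\nu2}+\alpha_{\nu3}=(\xi G)_\nu b_\nu\quad\text{for all }\nu.$$
Write $\alpha|_V=(\langle\alpha_\nu,\iota_\nu\rangle)_\nu$. Expanding $\chi_c$ in characters and using (7) gives
$$\Gamma(s)=\sum_{(\alpha,\xi)\text{ admissible}}(-1)^{\langle\xi,s\rangle}\,\hat\chi_c(\alpha,\xi)\,\hat\psi_c(\alpha)\,\hat\phi_c(\alpha|_V).$$
The terms with $\xi=0$ do not depend on $s$. By Cauchy–Schwarz and Parseval,
$$|\Gamma(s)-\Gamma(0)|\le2\sqrt{\beta_c},\qquad \beta_c=\sum_{\substack{(\alpha,\xi)\text{ admissible}\\ \xi\ne0}}\hat\psi_c(\alpha)^2\,\hat\phi_c(\alpha|_V)^2.$$

Call $c$ *bad* if $\beta_c>2^{-e/4}$. If $c$ is not bad, then for large $m$,
$$\log\frac{\Gamma(s_c)}{\Gamma(0)}\le\log\big(1+2^{L+1-e/8}\big)\le\frac1k.$$
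In every case this logarithm is at most $L$.

For $c\in\mathcal S$, we have $\Phi(\mathcal S\setminus\{c\})/\Phi(\mathcal S)=\mathbb E_\mu[\Gamma(0)/\Gamma(s_c)]$. Jensen's inequality therefore gives
$$\log\frac{\Phi(\mathcal S)}{\Phi(\mathcal S\setminus\{c\})}\le L\,\mu(c\text{ is bad})+\frac1k.\tag{10}$$

**Step 2: few cells are bad.** Divide the cells of level $\ell$ into $q^2$ classes according to $(i_\ell,j_\ell)$. Fix one class. Under the original measure, condition on all randomness except the question pairs of cells in this class.

For $c$ in the class, $\psi_c$ involves only queries with $j_\ell(a)\ne j_\ell(c)$. By (∗), it depends on the unfixed question pairs only through their equations $U$. Similarly, $\phi_c$ depends only on their variables $V$.

Take a subset $\mathcal T$ of the class and nonzero vectors $(\xi_c)_{c\in\mathcal T}$. Independently for each $c$, let the equation prover sample $\alpha$ with probability $\hat\psi_c(\alpha)^2$. Let the variable prover sample according to $\hat\phi_c^2$. Any unused probability is assigned arbitrarily.

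If the samples match and each $(\alpha,\xi_c)$ is admissible, the provers win on the supports of all the $\xi_cG$. These supports contain at least $|\mathcal T|r_\ell/4$ copies of the game. The other question pairs can be treated as shared randomness. By (6), this event has probability at most $2^{-2e|\mathcal T|}$. Summing over the vectors $\xi_c$ yields
$$\mathbb E\prod_{c\in\mathcal T}\beta_c\le2^{-e|\mathcal T|}.$$
By Markov's inequality, all cells in $\mathcal T$ are bad with probability at most $2^{-3e|\mathcal T|/4}$.

Let $F$ be the number of bad cells in the class. Expanding the product below, we get
$$\mathbb E\,2^{eF/2}\le\mathbb E\prod_c\big(1+2^{e/2}\mathbf 1\{c\text{ is bad}\}\big)\le(1+2^{-e/4})^k\le2.$$
Hence $\mathbb E_\mu2^{eF/2}\le2^{k+1}$, and Jensen's inequality gives $\mathbb E_\mu F\le4k/e$. Summing over the classes,
$$\sum_c\mu(c\text{ is bad})\le4q^2k/e.\tag{11}$$

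**Step 3: switching a level.** At each step, switch off the cell of $\mathcal S$ that is least likely to be bad under the current $\mu$. By (10) and (11), $\log\Phi$ decreases by at most
$$\frac{8k}{q|\mathcal S|}+\frac1k.$$
A whole level thus costs at most $8k(1+\ln k)/q+1=o(k)$. There are $d$ levels, so (9) completes the proof. □

### E. Proof of Theorem 3

Draw a uniform query $a$ independently of the data. Let $Q$ consist of $a$ and its view.

We first record a consequence of Lemma 3. Let $A'$ be any discrete function of the data and of randomness independent of $a$. Let $\mathcal L$ be the set of payload values with posterior probability at least $1/q$ given $(A',Q)$. In the No case,
$$\Pr[\pi_a\in\mathcal L]\le H(A')/k+o(1).\tag{12}$$
Indeed, each value $\tau$ of $A'$ defines lists as in Lemma 3, with a count $J_\tau$. Jensen's inequality gives
$$\mathbb E[J_\tau\mid A'=\tau]\le\log\mathbb E\,2^{J_\tau}+\log\frac1{\Pr[A'=\tau]}.$$
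Averaging over $\tau$ and dividing by $k$ proves (12).

**Part (a).** We take $C$ constant, since the hardness already arises under a single hypothesis. Draw an independent uniform $\sigma\in\mathbb F_2^p$, and read $\pi_a+\sigma$ as a pair $(\theta,v)\in[k]\times\mathbb F_2$. Draw a table $T\in\mathbb F_2^k$ uniformly subject to $T_\theta=v$. The observations are
$$X_1=(\text{data},\sigma),\qquad X_2=(Q,T).$$
Their distribution still has quasi-polynomial size.

In the Yes case, sensor 2 sends $Q$. Sensor 1 sends $\sigma$ and the function from Lemma 2, unless $z$ violates a sampled equation, in which case it sends all of $X_1$. This exception has probability $2^{-\Omega(\sqrt{\log m})}$ and adds $O(1)$ to the entropy. The total rate is $o(R)$.

The two messages always determine $(\theta,v)$. Given this pair, $T$ is independent of $(X_1,Q)$. Hence $D(h)=0$.

In the No case, let $A=g_1(X_1)$ and $B=g_2(X_2)$. Revealing $Q$ cannot increase the dependency, by Lemma 1. Therefore
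$$\begin{aligned}D(g)&\ge I(X_1;T\mid A,Q)-I(X_1;B\mid A,Q)\\&\ge H(T\mid A,\sigma,Q)-(k-1)-I(X_1;B\mid Q).\end{aligned}\tag{13}$$
Because of the mask $\sigma$, the variables $Q,\theta,T$ are mutually independent, and $\theta$ and $T$ are uniform. It follows that
$$I(X_1;B\mid Q)=\frac1k\sum_{j=1}^kI(T_j;B\mid Q)\le\frac{H(B)}k.\tag{14}$$

Now condition on $A'=(A,\sigma)$ and $Q$, and let $\eta$ be the posterior mass of $\mathcal L$. The law of $T$ is a mixture of laws that each fix one bit. Each has divergence one from the uniform law.

If $\eta<1$, the normalized mixture over payloads outside $\mathcal L$ has weights at most $1/(q(1-\eta))$. By orthogonality of the bits of $T$, its $\chi^2$-divergence from uniform is at most the sum of its squared weights, and hence at most $1/(q(1-\eta))$. Convexity of divergence gives
$$k-H(T\mid A,\sigma,Q)\le\Pr[\pi_a\in\mathcal L]+2/q.$$
Combining this with (12)–(14) and $H(A')\le H(A)+p$, we obtain
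$$D(g)\ge1-R(g)/k-o(1).$$
Since $R^{2-\varepsilon}=o(k)$, part (a) follows.

**Part (b).** Draw an independent uniform $\zeta\in\mathbb F_2^p$, and set
$$X_1=\text{data},\qquad X_2=(Q,\zeta),\qquad C=\langle\zeta,\pi_a\rangle.$$
Then $I(X_1;X_2\mid C)\le H(X_2)=o(R)$. In the Yes case, sensor 2 sends $X_2$ and sensor 1 uses Lemma 2 as above. The fusion center recovers $C$ exactly.

In the No case, give the fusion center all of $X_2$. Let $P$ be the posterior law of $\pi_a$ given $(g_1,Q)$. By Cauchy–Schwarz and Parseval,
$$\mathbb E_\zeta\Big|\sum_sP(s)(-1)^{\langle\zeta,s\rangle}\Big|\le P(\mathcal L)+\Big(\sum_{s\notin\mathcal L}P(s)^2\Big)^{1/2}\le P(\mathcal L)+q^{-1/2}.$$
Averaging and applying (12) gives $1-2P_e(g)\le R(g)/k+o(1)$, which proves part (b). □
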